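\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\tv}{d_{TV}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}

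\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp sampling thresholds in total variation for short-memory\\ non-linear (compound marked) Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a non-linear compound marked Hawkes process through its $n$ increments on a regular grid of $[0,T]$. We assume the usual contraction condition, a kernel with a finite fifth moment, marks with moments of all orders, and claims that are either integer-valued with greatest common divisor one or non-singular. We prove that, in total variation, the increments are within $Cn/\sqrt T$ of independent Gaussian variables (rounded in the integer case), and within $Cn^{3/2}/T$ of the product of their marginals. When two limiting cumulants are non-zero, we find the exact asymptotic value of both distances as $T/n\to\infty$: Gaussianity is lost at $n\asymp T^{1/2}$ and independence at $n\asymp T^{2/3}$. For the compensated process, under a smoothness condition on the marks, the corresponding thresholds are $T^{1/2}$ and $T^{3/4}$.
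\end{abstract}

\section{Introduction}In a Hawkes process \cite{hawkes}, each event modifies the rate at which later events arrive. We work with the non-linear compound marked model studied by Massat \cite{massat}. Events occur at times $T_i$ with intensity $\lambda$, they carry independent marks $X_i$ of law $\vartheta$, and
\begin{equation}\label{eq:model}
L_t=\sum_{0<T_i\le t}g(X_i),\qquad \lambda_t=h\Big(\mu+\sum_{T_i<t}b(X_i)\,\phi(t-T_i)\Big).
\end{equation}
We call the variables $g(X_i)$ claims. For $b=g\equiv1$, the process $L$ is the counting process $H$ of an ordinary non-linear Hawkes process.

Such a process is often recorded only through its totals over $n$ consecutive windows of length $T/n$. This raises two questions. How large can $n$ be before these totals can be told apart from Brownian increments? And how large must it be before any dependence between them, hence any trace of self-excitation, can be detected? Both questions concern all possible tests, so the relevant distance is total variation.

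\subsection{Limit theorems for Hawkes processes}

The functional central limit theorem was proved by Bacry, Delattre, Hoffmann and Muzy \cite{bdhm} in the linear case and by Zhu \cite{zhu} for monotone non-linear models. Karabash and Zhu \cite{kz} obtained a central limit theorem for linear marked processes. Cheng and Wang \cite{cw} recently proved the functional theorem for the counts of multivariate non-linear processes under the contraction condition of Br\'emaud and Massouli\'e \cite{bm} alone.

Most quantitative results come from Stein's method. For one marginal, Wasserstein bounds are given by Torrisi \cite{torrisi}, by Hillairet, Huang, Khabou and R\'eveillac \cite{hhkr}, by Coutin, Massat and R\'eveillac \cite{cmr} and by Massat \cite{massat2}. Functional bounds appear in \cite{bcdm} for linear processes and in \cite{massat} for the model \eqref{eq:model}. The central estimate of \cite{massat} compares $n$ increments of the rescaled compensated process with $n$ Brownian increments. It is of order $n\ln(T)/\sqrt T$ for Lipschitz test functions. It leaves open whether anything really happens at $n\asymp\sqrt T$, and whether discontinuous functionals of the increments can be approximated. This estimate is our starting point.

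Finer expansions are known in special cases. Gao and Zhu \cite{gz} use the explicit generating function of a linear process, and Goda \cite{goda} uses the Markov property given by an exponential kernel. The general theory of G\"otze and Hipp \cite{gh} requires exponential mixing and a conditional Cram\'er condition. On the statistical side, Cheysson and Lang \cite{cl} estimate a linear Hawkes process from windows of fixed length. The loss of information caused by long windows has been studied for processes with independent increments by Duval and Hoffmann \cite{dh} and Duval \cite{duval}, and for volatility models by Brown, Wang and Zhao \cite{bwz}. The idea that successive cumulants govern successive sampling regimes is present in \cite{duval}. We know of no such result for Hawkes processes, and of no local limit theorem for non-linear Hawkes processes with infinite memory.

\subsection{Our contribution}

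We answer both questions for contracting models whose kernel has a finite fifth moment and whose marks have all moments, under a regularity condition on the claims (Assumptions \ref{ass:model} and \ref{ass:claims}). Neither monotonicity nor a sign condition is needed, $h$ may vanish away from $\mu$, and the counting process $H$ is covered. Theorem \ref{thm:main} gives the following total variation bounds for the vector of $n$ increments.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Distance to a Gaussian vector & Distance to independence\\ \hline
Process $L$ & $Cn/\sqrt T$ & $Cn^{3/2}/T$\\
Compensated process & $Cn/\sqrt T$ & $Cn^{2}/T^{3/2}$
\end{tabular}
\end{center}
The Gaussian vector is rounded when the claims are integers. Each entry is governed by one limiting cumulant. If that cumulant is non-zero and $T/n\to\infty$, we determine the distance up to an error that tends to zero. It passes from $0$ to $1$ along an explicit profile, at $n\asymp T^{1/2}$, $T^{2/3}$ or $T^{3/4}$. For instance, in a strictly excitatory model, the dependence between window counts can be detected if $1\ll T/n\ll T^{1/3}$, and no test detects it if $T/n\gg T^{1/3}$.

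Our moment assumptions are stronger than those of \cite{massat}, so our theorem does not contain the result of that paper. We have not tried to optimize them.

The main step is a local Edgeworth expansion for two adjacent increments, conditionally on the whole past. In our setting there is no cluster representation, no finite-dimensional Markov state and no derivative of $h$ to work with. We use two arguments instead. At low frequencies, we show that conditional cumulants change by a bounded amount per unit of time. At high frequencies, we rebuild the process so that a positive fraction of its marks are never read when later events are generated. These marks form an independent summand of each increment. The second argument adapts the decomposition of Kalikow \cite{kalikow}, used for Hawkes processes in \cite{hl}.

Section \ref{sec:notation} sets up the model. Section \ref{sec:main} states the results and derives them from lemmata that are proved in Section \ref{sec:lemmata}.

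\section{Notation and preliminaries}\label{sec:notation}

\subsection{General notations}

We write $\|\cdot\|_p$ for $L^p$ norms, $\cum_j$ for the $j$-th cumulant, $\fn$ for the standard Gaussian density and $\He_j$ for the monic Hermite polynomials. The Fourier transform of $\He_j\fn$ is $(\ii u)^je^{-u^2/2}$, and $\int\He_j^2\fn=j!$. We set
\[
\Theta(x):=\int_{-x/2}^{x/2}\fn(y)\,dy,\qquad x\ge0 .
\]
For probability measures, $\tv(\pi,\pi'):=\sup_A|\pi(A)-\pi'(A)|$; random vectors are identified with their laws. For finite positive measures with densities $p,p'$ with respect to a common measure, $d_H(\pi,\pi')^2:=\int(\sqrt p-\sqrt{p'})^2$. The metric $d_H$ decreases when we take marginals, and its square is jointly convex. It dominates $\tv$ on probability measures, and
\begin{equation}\label{eq:hell}
d_H(\pi,\pi')^2\le\int|p-p'|,\qquad d_H(\pi,\pi')^2\le\int\frac{(p-p')^2}{p}.
\end{equation}
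The positive constants $c,C$ depend only on the model and on the exponent of the $L^p$ norm under consideration.

\subsection{Non-linear compound marked Hawkes processes}

Let $N$ be a Poisson measure on $\RR\times\RR_+\times\RR$ with intensity $dt\,d\theta\,\vartheta(dx)$. Let $(\Fcal_t)$ be its history, and let $X$ have law $\vartheta$. The functions $b$, $g$ and $\phi$ are real-valued and Borel.

\begin{assumption}\label{ass:model}
\begin{enumerate}
\item The function $h:\RR\to\RR_+$ is $\alpha$-Lipschitz, $h(\mu)>0$, and $\alpha\, m_b\|\phi\|_1<1$, where $m_b:=\EE|b(X)|$.
\item We have $\int_0^\infty(1+t)^5|\phi(t)|\,dt<\infty$.
\item The variables $b(X)$ and $g(X)$ have finite moments of every order.
\end{enumerate}
\end{assumption}

A \emph{state} is a Borel function $\eta:\RR_+\to\RR$ with $\|\eta\|:=\int_0^\infty(1+t)^4|\eta(t)|\,dt<\infty$. It represents the effect of the past on the future intensity. The process started from $\eta$ is the solution of the Poisson imbedding equation
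\begin{equation}\label{eq:sde}
\lambda_t=h\Big(\mu+\eta(t)+\int_{(0,t)\times\RR_+\times\RR}\phi(t-s)\,b(x)\one_{\{\theta\le\lambda_s\}}N(ds,d\theta,dx)\Big),\qquad t>0.
\end{equation}
Its events $(T_i,X_i)$ come from the atoms with $\theta\le\lambda_s$. We denote its law by $\PP_\eta$ and set $\Lambda_t:=\int_0^t\lambda_s\,ds$. The choice $\eta=0$ gives the process with empty history. Given $\Fcal_t$, the process after time $t$ has law $\PP_{\eta_t}$, where
\begin{equation}\label{eq:state}
\eta_t:=\eta(t+\cdot)+\sum_{0<T_i\le t}b(X_i)\,\phi(t-T_i+\cdot).
\end{equation}
We write $C_\eta$ for any quantity of the form $C(1+\|\eta\|)^C$.

Under the contraction condition, Picard iteration shows that \eqref{eq:sde} has a unique non-explosive solution. It also gives a unique stationary adapted solution on the whole line with finite mean intensity; see \cite{bm,massoulie} and \cite[Section 2.3]{massat}. We mark the stationary solution by a superscript $\infty$. On $\RR_+$ it is the process started from its own state $\eta^\infty_0$. Its mean intensity $\sigma^2:=\EE\lambda_0^\infty$ is positive, since in the absence of events we would have $\lambda^\infty=h(\mu)>0$.

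\subsection{The observed process and its cumulants}

We observe a process $S$ of one of three types.

\begin{assumption}\label{ass:claims}
One of the following holds.
\begin{itemize}
\item[(A)] $S=L$, the variable $g(X)$ is integer-valued, and the values that it takes with positive probability have greatest common divisor one.
\item[(B)] $S=L$, and the law of $g(X)$ has a non-zero absolutely continuous part.
\item[(C)] $S=L-\EE[g(X)]\Lambda$, and the law of $(b(X),g(X))$ dominates a product $\nu_1\otimes\nu_2$ of non-zero positive measures, with $\nu_2$ absolutely continuous.
\end{itemize}
We set $d:=1$ in cases (A) and (B), and $d:=2$ in case (C).
\end{assumption}

Case (A) contains $S=H$. The condition in (C) holds if $g(X)$ is non-singular and independent of $b(X)$, or if the pair has a density that is bounded below on a square. Some condition is needed there, since a compensated Poisson process has lattice increments. We write $S(s,t]:=S_t-S_s$.

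\begin{proposition}\label{prop:constants}
Under Assumptions \ref{ass:model} and \ref{ass:claims}, there are real numbers $k_1$, $k_2>0$, $k_3$ and $k_*$ such that, as $t\to\infty$,
\[
\cum_j\big(S^\infty(0,t]\big)=k_jt+O(1)\quad(j=1,2,3),\qquad \Cov\big(S^\infty(-t,0],\,S^\infty(0,t]^d\big)\to k_* .
\]
\end{proposition}

This is proved at the end of Section \ref{subsec:hidden}. The two parameters that govern our results are
\[
\gamma:=k_3\,k_2^{-3/2},\qquad \beta:=k_*\,k_2^{-(d+1)/2}.
\]

\section{Main result}\label{sec:main}

In this section the process either has an empty history or is stationary. For $T>0$ and $n\ge1$, put
\[
\ell:=T/n,\qquad Y_i:=S((i-1)\ell,i\ell],\qquad \bY:=(Y_1,\dots,Y_n).
\]
Let $\bG=(G_1,\dots,G_n)$ have independent $\mathcal N(k_1\ell,k_2\ell)$ coordinates, rounded to the nearest integer in case (A). Let $\bY^\perp$ have independent coordinates with the same marginal laws as $\bY$.

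\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:claims} hold.
\begin{enumerate}
\item There is $C>0$ such that, for all $T>0$ and $n\ge1$,
\[
\tv(\bY,\bG)\le C\frac{n}{\sqrt T},\qquad \tv(\bY,\bY^\perp)\le C\sqrt{\frac{n^{d+2}}{T^{d+1}}}.
\]
\item If $\gamma\ne0$, then as $T/n\to\infty$, uniformly in $n$,
\[
\tv(\bY,\bG)=\Theta\Big(|\gamma|\,\frac{n}{\sqrt{6T}}\Big)+o(1).
\]
\item If $\beta\ne0$, then as $T/n\to\infty$, uniformly in $n$,
\[
\tv(\bY,\bY^\perp)=\Theta\bigg(|\beta|\sqrt{\frac{n^{d+2}}{d!\,T^{d+1}}}\bigg)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tests}
Let Assumptions \ref{ass:model} and \ref{ass:claims} hold.
\begin{enumerate}
\item Let $\bY'$ come from a second model that satisfies these assumptions, falls in the same case, and has the same $k_1,k_2,k_3$. Then $\tv(\bY,\bY')\le C\big(n^{3/2}/T+\sqrt{n/T}\big)$ for all $T$ and $n$.
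\item Suppose that $\beta\ne0$ and $T/n\to\infty$. The distance $\inf_\pi\tv(\bY,\pi^{\otimes n})$ to the set of all i.i.d.\ laws tends to $0$ if $n/T^{(d+1)/(d+2)}\to0$, and to $1$ if $n/T^{(d+1)/(d+2)}\to\infty$.
\end{enumerate}
\end{corollary}

The next statement, proved in Section \ref{subsec:last}, gives conditions under which $\beta$ and $\gamma$ do not vanish.

\begin{proposition}\label{prop:nondeg}
In addition to Assumptions \ref{ass:model} and \ref{ass:claims}, suppose that the model is strictly excitatory, in the following sense: $\phi,b,g\ge0$, $\|\phi\|_1>0$, $\EE[b(X)g(X)]>0$, and $h$ is strictly increasing on $[\mu,\infty)$. Then $\beta>0$. Moreover $\gamma>0$ in case (C), and also in cases (A) and (B) if $h(x)=x_+$.
\end{proposition}

\begin{remark}
\begin{enumerate}
\item In case (C), $k_1=0$ and $k_2=\sigma^2\EE[g(X)^2]$. Hence $\bY/\sqrt T$ and $\bG/\sqrt T$ are the two vectors compared in \cite[Section 3]{massat}. Under our assumptions, the bound $Cn/\sqrt T$ holds for all measurable test functions bounded by one. If $\gamma\ne0$, the range $n=o(\sqrt T)$ cannot be enlarged for this class.
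\item For $n=1$ and $g\equiv1$, we obtain a local limit theorem for $H_T$, with rate $T^{-1/2}$ in total variation.
\item Consider the linear counting process with $\phi\ge0$ and $a:=\|\phi\|_1$. The cluster representation \cite{ho} gives $k_1=\mu/(1-a)$, $k_2=\mu/(1-a)^3$ and $k_3=\mu(1+2a)/(1-a)^5$. By Corollary \ref{cor:tests}, two admissible kernels with the same mass cannot be distinguished when $n=o(T^{2/3})$. For $\phi(t)=a\omega e^{-\omega t}$, the covariance formula of \cite{hawkes} then yields
\[
\gamma=\frac{1+2a}{\sqrt{\mu(1-a)}},\qquad \beta=\frac{a(2-a)}{2\omega(1-a)}.
\]
\end{enumerate}
\end{remark}

Theorem \ref{thm:main} follows from an approximation of the increments by an explicit Markov chain. Put
\[
\hat Y_i:=\frac{Y_i-k_1\ell}{\sqrt{k_2\ell}},\qquad \eps:=\ell^{-(d+1)/2},\qquad I:=[-\ln\ell,\ln\ell].
\]
Let $\Pcal_i$ be the conditional law of $\hat Y_i$ given $\hat Y_1,\dots,\hat Y_{i-1}$, and let $\fg$ be the law of $(G_1-k_1\ell)/\sqrt{k_2\ell}$. For a probability measure $\pi$, set $\chi^\pi_j:=\He_j\one_I-\int_I\He_j\,d\pi$. For large $\ell$,
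\[
\fg_\gamma:=\Big(1+\frac{\gamma}{6\sqrt\ell}\,\chi_3^{\fg}\Big)\fg
\]
is a probability measure.

\begin{theorem}\label{thm:markov}
Let Assumptions \ref{ass:model} and \ref{ass:claims} hold. For large $\ell$ there is a probability measure $q$ on $I$, with $d_H(q,\fg_\gamma)=O(1/\ell)$, such that the Markov kernel
\[
Q(y,dy'):=\Big(1+\frac{\beta\eps}{d!}\,\chi_1^q(y)\,\chi_d^q(y')\Big)q(dy')
\]
satisfies, as $\ell\to\infty$ and uniformly in $i\ge2$,
\[
\EE\,d_H\big(\Pcal_i,Q(\hat Y_{i-1},\cdot)\big)^2=o(\eps^2),\qquad d_H(\Law\hat Y_i,q)=o(\eps),\qquad d_H(\Law\hat Y_1,q)=O(\ell^{-1/2}).
\]
\end{theorem}

From now on $\tau:=10^{-3}$. A state is called \emph{moderate} if $\|\eta\|\le\ell^\delta$. Here $\delta>0$ is fixed so small that the finitely many constants $C_\eta$ used below are all $O(\ell^\tau)$ on moderate states.

\begin{proof}[Proof of Theorem \ref{thm:markov}]
In Steps 1 to 3 we study the law $\pi$ of $(\hat Y_1,\hat Y_2)$ under $\PP_\eta$. All estimates are uniform over moderate $\eta$. All polynomials have bounded degree, and in identities between polynomials the symbols $O$ and $o$ refer to the coefficients.

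\paragraph{Step 1: The cumulants of two adjacent increments.}
For $u\in\RR^2$ let
\[
\Gamma_\eta(u):=\frac{|u|^2}{2}+\sum_{j=1}^8\frac{\ii^j}{j!}\cum_j\big(u_1\hat Y_1+u_2\hat Y_2\big).
\]
This is a real polynomial in $(\ii u_1,\ii u_2)$. Let $\Gamma_\infty$ be the same polynomial for the stationary process. Put $A_\eta(v):=\Gamma_\eta(v,0)$ and $A(v):=\Gamma_\infty(v,0)=\Gamma_\infty(0,v)$. Lemmas \ref{lem:local}(c) and \ref{lem:stat} give
\begin{equation}\label{eq:A}
A(v)=\frac{\gamma}{6\sqrt\ell}(\ii v)^3+O(1/\ell),\qquad A_\eta=A+O(C_\eta\ell^{-1/2}).
\end{equation}

Next, apply Lemma \ref{lem:local}(c) to $f=u_1\one_{(0,\ell]}+u_2\one_{(\ell,2\ell]}$ and $f'=u_1\one_{(0,\ell]}$, with $u\in[-1,1]^2$. These functions agree on $(0,\ell]$. After normalization, the error in the term of degree $j$ is at most $C_\eta\ell^{-(17-2j)/4-j/2}=C_\eta\ell^{-17/4}$. Hence
\[
\Gamma_\eta(u)-A_\eta(u_1)=\Gamma_\infty(u)-A(u_1)+O(\ell^{-4}).
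\]
The polynomial $\Gamma_\infty(u)-A(u_1)-A(u_2)$ collects the mixed cumulants. By Lemma \ref{lem:stat}, its part of degree $j$ is $O(\ell^{-j/2})$ for $j\le6$, and $O(\ell^{-5/2})$ for $j=7,8$. In case (C), $S$ is a martingale, so the coefficients of $u_1u_2$ and $u_1^2u_2$ vanish. In all three cases, therefore,
\begin{equation}\label{eq:Gamma}
\Gamma_\eta(u)=A_\eta(u_1)+A(u_2)+\frac{\beta\eps}{d!}(\ii u_1)(\ii u_2)^d+o(\eps).
\end{equation}

\paragraph{Step 2: A local limit theorem.}
Let $E(x):=\sum_{k=0}^7x^k/k!$. On $I^2$ we have $|\Gamma_\eta(u)|\le\ell^{-1/2+2\tau}$ for large $\ell$. So, by Lemma \ref{lem:low}, the characteristic function of $\pi$ satisfies
\begin{equation}\label{eq:low}
\hat\pi(u)=e^{-|u|^2/2}E(\Gamma_\eta(u))+O(\ell^{-7/2+18\tau}),\qquad u\in I^2.
\end{equation}

In cases (B) and (C), let $\fm$ be the Lebesgue measure and $U:=\RR^2$. In case (A), let $\fm$ give mass $(k_2\ell)^{-1/2}$ to each point of the lattice that carries $\hat Y_1$, and let $U$ be the centred square that is a fundamental domain of the dual lattice. Lemma \ref{lem:hidden} writes $\pi=\rho+\rho'$ with positive measures $\rho,\rho'$, where $\rho'$ has mass $O(\ell^{-4})$ and
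\[
|\hat\rho(u)|\le\big|\hat\nu_g(u_1/\sqrt{k_2\ell})\,\hat\nu_g(u_2/\sqrt{k_2\ell})\big|^{\lfloor c\ell\rfloor}.
\]
The properties of $\nu_g$ stated there give $|\hat\nu_g(\omega)|\le e^{-c\min(\omega^2,1)}$ on the relevant range of $\omega$, and $\hat\nu_g$ is square integrable on that range. Hence $\int_{U\setminus I^2}|\hat\rho|\le C\ell e^{-c\ln^2\ell}$.

Let $\mathcal H$ be the linear map that sends $(\ii u_1)^j(\ii u_2)^k$ to $\He_j(y_1)\He_k(y_2)$, and let $P_\eta:=\mathcal H E(\Gamma_\eta)$. By \eqref{eq:low} and Fourier inversion, $\rho$ has the density $\fn(y_1)\fn(y_2)P_\eta(y)+O(\ell^{-10/3})$ with respect to $\fm^{\otimes2}$, uniformly in $y$. Since $P_\eta\to1$ uniformly on $I^2$, the measure
\[
\tilde\pi(dy):=\one_{I^2}(y)\,\fn(y_1)\fn(y_2)P_\eta(y)\,\fm^{\otimes2}(dy)
\]
is positive. For every fixed polynomial $P$ we have
\begin{equation}\label{eq:poisson}
\int_IP\fn\,d\fm=\int_\RR P(y)\fn(y)\,dy+O(\ell^{-10}),
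\end{equation}
by Poisson summation in case (A). Thus $\tilde\pi$ has mass $1+O(\ell^{-10})$. The variation of $\pi-\tilde\pi$ on $I^2$ is $O(\ell^{-13/4})$. Comparing total masses, we get the same bound for the mass of $\pi$ outside $I^2$. Since $\eps^2\ge\ell^{-3}$, the first inequality of \eqref{eq:hell} gives
\begin{equation}\label{eq:llt}
d_H(\pi,\tilde\pi)^2=O(\ell^{-13/4})=o(\eps^2).
\end{equation}

\paragraph{Step 3: Factorization.}
Set $p_\eta:=\mathcal HE(A_\eta)$ and $p:=\mathcal HE(A)$, which are polynomials in one variable. By \eqref{eq:A}, we have $E(A_\eta(u_1)+A(u_2))=E(A_\eta(u_1))E(A(u_2))+O(\ell^{-4+8\tau})$. With \eqref{eq:Gamma}, this yields
\begin{equation}\label{eq:factor}
P_\eta(y)=p_\eta(y_1)p(y_2)+\frac{\beta\eps}{d!}\He_1(y_1)\He_d(y_2)+o(\eps).
\end{equation}
Let $q_\eta$ and $q$ be the probability measures proportional to $\one_Ip_\eta\fn\,\fm$ and $\one_Ip\,\fn\,\fm$. By \eqref{eq:poisson}, the normalizing constants are $1+O(\ell^{-10})$. Moreover $p_\eta=1+o(1)$ and $p=1+o(1)$, and the integrals of $\He_1$ and $\He_d$ against $q_\eta$ and $q$ are $o(1)$.

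Consequently, the density of $q_\eta\otimes Q$ with respect to $\one_{I^2}(\fn\,\fm)^{\otimes2}$ is a polynomial that also has the form \eqref{eq:factor}. The second inequality of \eqref{eq:hell} gives $d_H(\tilde\pi,q_\eta\otimes Q)=o(\eps)$. With \eqref{eq:llt}, we obtain
\begin{equation}\label{eq:pair}
d_H(\pi,q_\eta\otimes Q)=o(\eps).
\end{equation}

By \eqref{eq:A}, $p=1+\gamma\He_3/(6\sqrt\ell)+O(1/\ell)$. On $I$, the $\fm$-density of $\fg$ is $\fn(y)\big(1+O((1+y^2)/\ell)\big)$, and $\fg(I^c)=O(\ell^{-10})$. Hence $d_H(q,\fg_\gamma)=O(1/\ell)$. In the same way, for the empty state, $d_H(q_0,q)=O(\ell^{-1/2})$.

\paragraph{Step 4: Conditioning.}
Let $\pi_1,\pi_2$ be the marginals of $\pi$. By \eqref{eq:pair}, $d_H(\pi_1,q_\eta)=o(\eps)$. Therefore
\[
\Big(\EE_\eta\,d_H\big(\Law(\hat Y_2\mid\hat Y_1),Q(\hat Y_1,\cdot)\big)^2\Big)^{1/2}=d_H(\pi,\pi_1\otimes Q)\le d_H(\pi,q_\eta\otimes Q)+d_H(q_\eta,\pi_1)=o(\eps).
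\]
Since $\int\chi_1^q\,dq_\eta=o(1)$, taking second marginals in \eqref{eq:pair} also gives $d_H(\pi_2,q)=o(\eps)$.

Now let $i\ge2$ and condition on $\Fcal_{(i-2)\ell}$. By Lemma \ref{lem:apriori}, the state at time $(i-2)\ell$ is moderate outside an event of probability $O(\ell^{-4})$. The last display thus bounds the distance from $Q(\hat Y_{i-1},\cdot)$ to the law of $\hat Y_i$ given $\Fcal_{(i-2)\ell}$ and $\hat Y_{i-1}$. By convexity of $d_H^2$, the same bound holds for $\Pcal_i$. Convexity also gives $d_H(\Law\hat Y_i,q)=o(\eps)$. Finally, the law of $\hat Y_1$ is within $o(\eps)$ of $q_0$ for the empty history, and it equals the law of $\hat Y_2$ in the stationary case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We identify the three vectors with their standardized versions. Note that $n/\sqrt T=\sqrt{n/\ell}$ and $(n^{d+2}/T^{d+1})^{1/2}=\sqrt n\,\eps$. Part 1 is trivial for bounded $\ell$, so we take $\ell$ large.

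The functions $\chi_j$, $j\le3$, are $O(\ln^3\ell)$, while $q$ and the laws of the $\hat Y_i$ are within $O(\ell^{-1/2})$ of $\fg$ in total variation. So, under each of these laws, the moments of $\chi_j$ converge to the Gaussian moments of $\He_j$. By \eqref{eq:hell}, $d_H(Q(y,\cdot),q)\le C\eps|\chi^q_1(y)|$. Theorem \ref{thm:markov} then gives, for $i\ge2$,
\[
\EE\,d_H(\Pcal_i,q)^2+\EE\,d_H(\Pcal_i,\Law\hat Y_i)^2\le C\eps^2,\qquad \EE\,d_H(\Pcal_i,\fg_\gamma)^2\le C/\ell^2 .
\]
It also gives $\EE\,d_H(\Pcal_i,\fg)^2\le C/\ell$ for all $i\ge1$. Lemma \ref{lem:chain} now proves part 1, together with
\begin{equation}\label{eq:univ}
\tv(\bY,\fg_\gamma^{\otimes n})\le C\big(\ell^{-1/2}+\sqrt n/\ell\big).
\end{equation}
Let $\mathbf M$ be the law of the first $n$ values of the Markov chain with initial law $q$ and kernel $Q$. The same lemma gives
\begin{equation}\label{eq:chainapprox}
\tv(\bY,\mathbf M)+\tv(\bY^\perp,q^{\otimes n})\le C\ell^{-1/2}+\sqrt n\,o(\eps).
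\end{equation}

For part 3, it suffices to consider sequences along which $\ell\to\infty$ and $\sqrt n\,\eps\to a\in[0,\infty]$. The case $a=0$ follows from part 1. Let $0<a<\infty$. By \eqref{eq:chainapprox}, we only need the limit of $\tv(\mathbf M,q^{\otimes n})$. The density of $\mathbf M$ with respect to $q^{\otimes n}$ is
\[
\Pi=\prod_{i=2}^n(1+\eps\xi_i),\qquad \xi_i:=\frac{\beta}{d!}\,\chi_1^q(y_{i-1})\,\chi_d^q(y_i).
\]
Under $q^{\otimes n}$, the $\xi_i$ are stationary, $1$-dependent martingale differences with bounded fourth moments. Their variance tends to $\beta^2/d!$, and $\eps\|\xi_i\|_\infty\to0$. Put $x:=a|\beta|/\sqrt{d!}$. Then $\eps^2\sum\xi_i^2\to x^2$ in probability, and $\eps\sum\xi_i$ converges in law to $\mathcal N(0,x^2)$ by the martingale central limit theorem. So $\ln\Pi$ converges in law to $\mathcal N(-x^2/2,x^2)$, and
\[
\tv(\mathbf M,q^{\otimes n})=\int(1-\Pi)_+\,dq^{\otimes n}\longrightarrow\int\big(1-e^{xy-x^2/2}\big)_+\fn(y)\,dy=\Theta(x).
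\]
If $a=\infty$, keep only the first $\lfloor(a'/\eps)^2\rfloor$ coordinates, which can only decrease the distance. Apply the finite case and let $a'\to\infty$. Since $\beta\ne0$, the distance tends to $1$.

For part 2, let $\sqrt{n/\ell}\to a$. If $a<\infty$, then \eqref{eq:univ} allows us to replace $\bY$ by $\fg_\gamma^{\otimes n}$. The density of this law with respect to $\fg^{\otimes n}$ is $\prod_i(1+\ell^{-1/2}\xi_i)$, where the $\xi_i:=\gamma\chi_3^\fg(y_i)/6$ are independent and centred, with variance tending to $\gamma^2/6$. The argument above applies with $x=a|\gamma|/\sqrt6$, including its treatment of $a=0$ and $a=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tests}]
The two models in part 1 have the same standardization and the same $\fg_\gamma$, so \eqref{eq:univ} applies to both. In part 2, the limit $0$ follows from Theorem \ref{thm:main} and \eqref{eq:chainapprox}.

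Suppose now that $\sqrt n\,\eps\to\infty$. Fix $a>0$ and keep the first $3m$ coordinates, where $m:=\lfloor(a/\eps)^2\rfloor$. With $s_j:=\sgn\He_j$, consider the statistic
\[
W:=\sum_{j=0}^{m-1}s_1(y_{3j+1})\big(s_d(y_{3j+2})-s_d(y_{3j+3})\big).
\]
Under every i.i.d.\ law, $W$ has mean zero and variance at most $4m$.

The chain $\mathbf M$ is stationary, and $Q(y,\cdot)\ge q/2$ for large $\ell$. So the variance of $W$ under $\mathbf M$ is at most $Cm$. The two-step kernel has the density $1+O(\eps^2)\chi_1^q(y)\chi_d^q(y')$ with respect to $q$. Hence the mean of $W$ under $\mathbf M$ is $(c_d+o(1))\beta\eps m$, where $c_d:=\frac1{d!}\int|\He_1|\fn\int|\He_d|\fn>0$.

By Chebyshev's inequality, the event $\{|W|>c_d|\beta|\eps m/2\}$ has probability at most $C/a^2$ under every i.i.d.\ law, and at least $1-C/a^2$ under $\mathbf M$. We conclude by \eqref{eq:chainapprox}, letting $\ell\to\infty$ and then $a\to\infty$.
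\end{proof}

\section{Technical lemmata}\label{sec:lemmata}

Assumptions \ref{ass:model} and \ref{ass:claims} are in force throughout this section.

\subsection{Results on the non-linear marked Hawkes process}

Put $\psi:=1+|b|+|g|$. For an interval $J$, let $Z(J):=\Lambda(J)+\sum_{T_i\in J}\psi(X_i)$. For two solutions of \eqref{eq:sde} driven by the same $N$, let $D(J)$ be $\int_J|\lambda-\lambda'|$ plus the sum of $\psi$ over the events in $J$ that belong to exactly one of them.

\begin{lemma}\label{lem:apriori}
Let $p\ge2$.
\begin{itemize}
\item[(i)] Under $\PP_\eta$, the variables $Z((t,t+1])$ and $\|\eta_t\|$ have $L^p$ norms at most $C(1+\|\eta\|)$, for all $t\ge0$.
\item[(ii)] For the solutions started from $\eta$ and $\eta'$,
\[
\|D(\RR_+)\|_p\le C(1+\|\eta-\eta'\|),\qquad \EE\int_0^\infty(1+t)^4D(dt)\le C\|\eta-\eta'\|.
\]
\item[(iii)] The variable $\|\eta_0^\infty\|$ belongs to $L^p$.
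\end{itemize}
\end{lemma}

\begin{proof}
Consider a predictable region of the $(t,\theta)$ half-plane, with area $V$. Let $\Sigma$ be the sum of $|b|$ over the atoms of $N$ in this region. The Burkholder--Rosenthal inequality gives $\|\Sigma-m_bV\|_p\le C(1+\|V\|_p^{1/2})$. Fix $m'>m_b$ with $\alpha m'\|\phi\|_1<1$. Then
\begin{equation}\label{eq:ros}
\|\Sigma\|_p\le m'\|V\|_p+C.
\end{equation}
Likewise, the sum of $\psi$ over the region has norm at most $C(1+\|V\|_p)$. Below, we first stop the processes when their integrated intensity reaches a given level, so that all norms are finite, and then let this level tend to infinity.

(i) For an interval $J$ of length one,
\[
\Lambda(J)\le h(\mu)+\alpha\|\eta\|+\alpha\int_0^\infty|\phi(v)|\sum_{T_i\in J-v}|b(X_i)|\,dv .
\]
By Minkowski's inequality and \eqref{eq:ros}, the supremum $x$ of $\|\Lambda(J)\|_p$ over such $J$ satisfies $x\le C(1+\|\eta\|)+\alpha m'\|\phi\|_1x$. This bounds $x$, and hence $Z$. Next, by \eqref{eq:state},
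\[
\|\eta_t\|\le\|\eta\|+\sum_{k\ge0}\Phi(k)\,Z((t-k-1,t-k]),\qquad \Phi(r):=\int_r^\infty(1+v)^4|\phi(v)|\,dv .
\]
The series $\sum_k\Phi(k)$ converges, because $\phi$ has a fifth moment.

(ii) The area $V=\int|\lambda-\lambda'|$ between the two intensities is at most $\alpha\|\eta-\eta'\|+\alpha\|\phi\|_1\Sigma$. So \eqref{eq:ros} gives the first bound. The function $e(t):=\EE|\lambda_t-\lambda'_t|$ is integrable and satisfies $e\le\alpha|\eta-\eta'|+\alpha m_b|\phi|*e$. Choose $c>0$ with $\alpha m_b\int(1+ct)^4|\phi(t)|\,dt<1$. Integrate the inequality against the submultiplicative weight $\min((1+ct)^4,M)$, and let $M\to\infty$. This gives $\int(1+t)^4e(t)\,dt\le C\|\eta-\eta'\|$, and the second bound follows by compensation.

(iii) We have $\EE\|\eta_0^\infty\|\le\sigma^2m_b\int\Phi<\infty$. Couple the stationary process with the one started from $0$. By (ii), almost surely,
\[
\|\eta^\infty_t-\eta_t\|\le\|\eta_0^\infty(t+\cdot)\|+\int_0^t\Phi(t-s)\,D(ds)\longrightarrow0 .
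\]
So $\|\eta_t\|$ converges in law to $\|\eta_0^\infty\|$, and we conclude by (i) and Fatou's lemma.
\end{proof}

\subsection{Results on conditional cumulants}

We compute in the ring $\RR[z]/(z^9)$, where exponentials and logarithms are finite sums. Expectations are taken coefficient by coefficient, and $[V]_j$ denotes the coefficient of $z^j$ in $V$. Let $\Tcal$ be the set of Borel functions $f:(0,\infty)\to[-1,1]$ with bounded support, and let $S(f):=\int f\,dS$. The truncated cumulant series of $S(f)$ are
\[
\Kcal(\eta,f):=\log\EE_\eta e^{zS(f)},\qquad \Kcal^\infty(f):=\log\EE\, e^{zS^\infty(f)}.
\]
Under $\PP_\eta$, we also use the conditional series
\[
\Kcal_t(f):=\log\EE_\eta\big[e^{zS(f)}\mid\Fcal_t\big]=zS(f\one_{(0,t]})+\Kcal(\eta_t,f(t+\cdot)).
\]
By definition, $e^{\Kcal_t(f)}$ is a martingale. This classical fact also underlies the cumulant expansions of \cite{fgr}.

\begin{definition}
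Put $e_j:=(17-2j)/4$, which is positive for $j\le8$. Let $V(f)$, $f\in\Tcal$, be random elements of the ring, with no constant term and with $V(0)=0$. The family is \emph{local of order $J$} if, for all $j\le J$, $p\ge1$ and $R\ge0$,
\[
\big\|[V(f)-V(f')]_j\big\|_p\le C_\eta(1+R)^{-e_j}\qquad\text{whenever } f=f'\text{ on }(0,R].
\]
\end{definition}

Taking $R=0$ and $f'=0$ shows that the first $J$ coefficients of such a family are bounded by $C_\eta$ in every $L^p$. Since $e_j$ decreases with $j$, H\"older's inequality shows that locality is preserved by sums, products and expectations. It is therefore preserved by $V\mapsto e^V-1$ and $V\mapsto\log(1+V)$.

\begin{lemma}\label{lem:local}
The following families are local of order $8$, uniformly in $t\ge0$ and $v\in[0,1]$:
\begin{itemize}
\item[(a)] $\Kcal(\eta,f)-\Kcal(0,f)$;
\item[(b)] $\Kcal_{t+v}(f)-\Kcal_t(f)$ under $\PP_\eta$, viewed as a function of $f(t+\cdot)$;
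\item[(c)] $\Kcal(\eta,f)-\Kcal^\infty(f)$, and $W_v(f):=\Kcal^\infty(f)-\Kcal^\infty(f(v+\cdot))$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) together, by induction on the order. There is nothing to prove at order $0$.

\paragraph{Step 1: (a) at order $j$ implies (b) at order $j$.}
By the Markov property and Lemma \ref{lem:apriori}(i), we may take $t=0$. Consider
\[
V(f):=\Kcal_v(f)-\Kcal(0,f(v+\cdot))=zS(f\one_{(0,v]})+\Kcal(\eta_v,f(v+\cdot))-\Kcal(0,f(v+\cdot)).
\]
This family is local of order $j$, by (a) and Lemma \ref{lem:apriori}(i). The martingale property gives
\begin{equation}\label{eq:onestep}
\Kcal(\eta,f)-\Kcal(0,f(v+\cdot))=\log\EE_\eta e^{V(f)}.
\end{equation}
Hence $\Kcal_v-\Kcal_0=V-\log\EE_\eta e^{V}$ is local of order $j$.

\paragraph{Step 2: (b) at order $j-1$ implies (a) at order $j$.}
Let $S$ start from $0$ and $S'$ from $\eta$, with the same $N$. Put $\Delta_r:=(S'-S)(f\one_{(0,r]})$ and $\Ecal_r:=\exp(\Kcal_r(f)-\Kcal_0(f))$, where $\Kcal_r$ refers to $S$. Let $r$ run through $1,2,4,\dots$. Let $r^-$ be the preceding value, with $r^-=0$ for $r=1$. For large $r$ we have $\Ecal_re^{z\Delta_r}=e^{zS'(f)}/\EE e^{zS(f)}$. Since $\Ecal$ is a martingale and $\Delta$ is adapted, we obtain the finite sum
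\begin{equation}\label{eq:ratio}
e^{\Kcal(\eta,f)-\Kcal(0,f)}-1=\sum_r\EE\big[\Ecal_r\big(e^{z\Delta_r}-e^{z\Delta_{r^-}}\big)\big].
\end{equation}
It suffices to estimate the coefficient of $z^j$ in this sum, the lower ones being covered by induction.

The factor $e^{z\Delta_r}-e^{z\Delta_{r^-}}$ has no constant term. Its coefficients are bounded by
\[
C\,D((r^-,r])^{15/16}\,(1+D(\RR_+))^8 .
\]
By Lemma \ref{lem:apriori}(ii), $\EE D((r^-,r])\le C_\eta r^{-4}$. So, for a fixed $p_0\in(1,16/15)$, H\"older's inequality bounds the $L^{p_0}$ norms of these coefficients by $C_\eta r^{-15/4}$.

It follows that only the coefficients $[\Ecal_r]_i$ with $i\le j-1$ are involved. For $k\le j-1$, the induction hypothesis gives $\|[\Kcal_r-\Kcal_0]_k\|_p\le Cr^{k/2}$. Indeed, for $k=1$ this is Burkholder's inequality, and for $k\ge2$ the triangle inequality suffices. Hence $\|[\Ecal_r]_i\|_p\le Cr^{i/2}$ for $i\le j-1$. The coefficient of $z^j$ in the $r$-th term of \eqref{eq:ratio} is thus at most $C_\eta r^{(j-1)/2-15/4}=C_\eta r^{-e_j}$.

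Now let $f=f'$ on $(0,R]$. The terms with $r>R/2$ contribute at most $C_\eta(1+R)^{-e_j}$, for $f$ and for $f'$. For $r\le R/2$, the variables $\Delta_r$ and $\Delta_{r^-}$ are the same for both functions. By the induction hypothesis, replacing $f$ by $f'$ changes $[\Kcal_r-\Kcal_0]_k$ by at most $CrR^{-e_k}$ in $L^p$. Since $e_k-e_j=(j-k)/2$ and $r\le R$, it changes $[\Ecal_r]_i$, for $i\le j-1$, by at most
\[
C\sum_{k=1}^{i}rR^{-e_k}\,r^{(i-k)/2}\le Cr^{1/2}R^{-e_j}.
\]
After multiplication by $C_\eta r^{-15/4}$, this is summable in $r$. So \eqref{eq:ratio} is local of order $j$, and taking the logarithm gives (a).

\paragraph{Step 3: Proof of (c).}
We have $\Kcal^\infty(f)-\Kcal(0,f)=\log\EE\exp\big(\Kcal(\eta_0^\infty,f)-\Kcal(0,f)\big)$. This family is local, by (a) and Lemma \ref{lem:apriori}(iii). Together with (a), this proves the first claim. Together with \eqref{eq:onestep} for $\eta=0$, it proves the second.
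\end{proof}

\begin{lemma}\label{lem:stat}
For $t,t'\ge0$, consider the joint cumulants of order $j$ of $S^\infty(-t,0]$ and $S^\infty(0,t']$. For $j\le8$ they are $O(1+t+t')$. For $j\le6$, those that involve both variables are bounded, and they converge as $t,t'\to\infty$. For $j\le 6$, there is also $k_j\in\RR$ with $\cum_j(S^\infty(0,t])=k_jt+O(1)$, and the error is zero for $j=1$.
\end{lemma}

\begin{proof}
For $u\in[-1,1]^2$, put $f_{t,t'}:=u_1\one_{(0,t]}+u_2\one_{(t,t+t']}$. By stationarity, the cumulants of order $j$ are, up to constant factors, the coefficients of $[\Kcal^\infty(f_{t,t'})]_j$ as a polynomial in $u$. The series $\Kcal^\infty(f_{t,t'})$ is a telescoping sum of $\lceil t+t'\rceil$ values of $W_1$, which proves the first claim.

The mixed cumulants are collected in
\[
M(t,t'):=\Kcal^\infty(f_{t,t'})-\Kcal^\infty(f_{t,0})-\Kcal^\infty(f_{0,t'}).
\]
We have $M(0,t')=0$ and, for $v\in[0,1]$,
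\[
M(t+v,t')-M(t,t')=W_v(f_{t+v,t'})-W_v(f_{t+v,0}).
\]
By locality, the $j$-th coefficient of the right-hand side is at most $C(1+t)^{-e_j}$, and it is Cauchy as $t'\to\infty$. Since $e_j>1$ for $j\le6$, the second claim follows by summation.

Finally, take $u=(1,1)$. We find that the locally bounded function $F(t):=\cum_j(S^\infty(0,t])$ satisfies $|F(t+t')-F(t)-F(t')|\le C$. So $\lim_m2^{-m}F(2^mt)$ exists, is additive in $t$, and is within $C$ of $F(t)$. Being locally bounded, it is linear. For $j=1$, the function $F$ itself is linear by stationarity.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\eta$ be moderate, let $f\in\Tcal$ be supported in $(0,2\ell]$, and let $\omega$ be real with $|\omega|\le\ell^{-1/2+\tau}$. Then, uniformly as $\ell\to\infty$,
\[
\EE_\eta e^{\ii\omega S(f)}=\exp\Big(\sum_{j=1}^8(\ii\omega)^j[\Kcal(\eta,f)]_j\Big)+O(\ell^{-7/2+18\tau}).
\]
\end{lemma}

\begin{proof}
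We regard $\Kcal_k:=\Kcal_k(f)$ as an ordinary polynomial of degree $8$, so that it can be evaluated at $\ii\omega$. Let $m:=\lceil2\ell\rceil$, so that $\Kcal_m=zS(f)$. Put $V_k:=\Kcal_k-\Kcal_{k-1}$, and let $|V_k|$ be the largest modulus of its coefficients. Let $B_k:=\{|V_k|\le\ell^\tau\}$. Lemma \ref{lem:local}(b), with a large fixed $p$, gives
\begin{equation}\label{eq:bad}
\EE_\eta\big[(1+|V_k|)^8\one_{B_k^c}\big]\le C_\eta\ell^{-11}=O(\ell^{-10}).
\end{equation}
By telescoping, it also gives $|[\Kcal_0]_j|\le C_\eta\ell$ for $j\ge2$.

Set $\Psi_k:=e^{\Kcal_k(\ii\omega)}\one_{B_1\cap\dots\cap B_k}$. In $\Kcal_k(\ii\omega)$, the term of degree one is imaginary and the term of degree two is non-positive. On $B_1\cap\dots\cap B_k$, the other terms are $O(\ell^{1+\tau}|\omega|^3)=o(1)$. So $|\Psi_k|\le2$ for large $\ell$.

Let $P_k$ be the Taylor polynomial of degree $8$ of $e^{V_k(z)}$. The martingale property says that $\EE_\eta[P_k\mid\Fcal_{k-1}]=1$. On $B_k$, Cauchy's estimate on the disc of radius $\ell^{-\tau}$ gives
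\[
|e^{V_k(\ii\omega)}-P_k(\ii\omega)|\le C(\ell^\tau|\omega|)^9 .
\]
Everywhere, $|P_k(\ii\omega)|\le C(1+|V_k|)^8$. With \eqref{eq:bad}, we get
\[
|\EE_\eta\Psi_k-\EE_\eta\Psi_{k-1}|=\big|\EE_\eta\big[\Psi_{k-1}\big(e^{V_k(\ii\omega)}\one_{B_k}-P_k(\ii\omega)\big)\big]\big|=O(\ell^{-9/2+18\tau}).
\]
We sum over $k\le m$, and note that $\Psi_m=e^{\ii\omega S(f)}$ outside an event of probability $O(\ell^{-9})$.
\end{proof}

\subsection{An independent summand in each increment}\label{subsec:hidden}

\begin{lemma}\label{lem:hidden}
There are $c>0$ and a compactly supported probability measure $\nu_g$ with the following properties. In case (A), $\nu_g$ is carried by $\ZZ$ and has span one. In cases (B) and (C), it has a bounded density. For large $\ell$ and moderate $\eta$, the law of $(Y_1,Y_2)$ under $\PP_\eta$ equals
\[
\rho_0*\big(\nu_g^{*\lfloor c\ell\rfloor}\otimes\nu_g^{*\lfloor c\ell\rfloor}\big)+\rho',
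\]
where $\rho_0$ and $\rho'$ are positive measures and $\rho'$ has mass at most $C\ell^{-4}$.
\end{lemma}

\begin{proof}
In this proof, the mark of an event is the pair $(b(X_i),g(X_i))$.

\paragraph{Step 1: Special events.}
We add fictitious events with mark $(0,0)$, at rate $\lambda$. They change neither $\lambda$ nor $S$, and Lemma \ref{lem:apriori} remains true when they are counted. The mark measure becomes $\vartheta^*:=\Law(b(X),g(X))+\delta_{(0,0)}$, which has mass $2$.

By Assumption \ref{ass:claims}, there are $c_1,B>0$ and a probability measure $\nu$ on $[-B,B]^2$ such that $c_1\nu\le\vartheta^*$ and the second marginal $\nu_g$ of $\nu$ is as in the statement. In case (A), we let $\nu_g$ charge $0$ and finitely many integers with greatest common divisor one. In case (C), we take $\nu$ to be a product measure. We split $\vartheta^*=c_1\nu+(\vartheta^*-c_1\nu)$, and label the events \emph{special} or \emph{ordinary} accordingly. Special events occur at rate $c_1\lambda$, and their marks have law $\nu$.

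Fix one of the windows $(0,\ell]$ and $(\ell,2\ell]$. Let $\mathcal O$ be the number of intervals $(k-1,k]$, $k\in\ZZ$, that lie in this window and contain a special event. We claim that, for some $c_2>0$,
\begin{equation}\label{eq:occupied}
\PP_\eta(\mathcal O\le c_2\ell)\le C\ell^{-4}.
\end{equation}
In the stationary process, a unit interval contains a special event with positive probability, because $\sigma^2>0$. So Lemma \ref{lem:apriori}(ii) and (iii) give $\EE_\eta\mathcal O\ge c\ell-C_\eta$.

Let $\mathcal O^{k}$ be the value of $\mathcal O$ when the atoms of $N$ in $(k-1,k]$ are erased. Then $\EE_\eta[\mathcal O^{k}\mid\Fcal_k]$ is $\Fcal_{k-1}$-measurable. Lemma \ref{lem:apriori}(ii), applied at time $k$, gives
\[
\big|\EE_\eta[\mathcal O-\mathcal O^{k}\mid\Fcal_k]\big|\le1+CZ((k-1,k]).
\]
So the martingale $\EE_\eta[\mathcal O\mid\Fcal_k]$ has increments bounded by $C_\eta$ in $L^{10}$. Burkholder's inequality gives $\|\mathcal O-\EE_\eta\mathcal O\|_{10}\le C_\eta\sqrt\ell$, and \eqref{eq:occupied} follows.

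\paragraph{Step 2: Selected events.}
Fix $K\ge1$, to be chosen in Step 4, and let $m:=\lfloor c_2\ell/(K+2)\rfloor$. We select special events at times $t_1<\dots<t_{2m}$, as follows. The time $t_1$ is that of the first special event. The time $t_{j+1}$ is that of the first special event after $t_j+K$, except that $t_{m+1}$ is that of the first one after $\max(t_m+K,\ell)$.

If fewer than $m$ events are selected in the first window, all special events of that window lie in $m$ intervals of length $K$. Then $\mathcal O\le m(K+2)\le c_2\ell$. If $t_m\le\ell$, the same argument applies to the second window. By \eqref{eq:occupied}, outside an event of probability $O(\ell^{-4})$,
\begin{equation}\label{eq:selected}
t_m\le\ell<t_{m+1}\quad\text{and}\quad t_{2m}\le2\ell .
\end{equation}

\paragraph{Step 3: A second construction of the process.}
Suppose that exactly $i$ events have been selected before time $t$. For $0\le j\le i$, let $x_t^j$ be the argument of $h$ in \eqref{eq:sde}, with the contributions of the first $j$ selected events removed. Define
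\[
\lambda_t^j:=\min\Big\{h(x):\ |x-x^j_t|\le B\sum_{k=1}^j|\phi(t-t_k)|\Big\}.
\]
Thus $\lambda_t^j$ can be computed without reading the marks of the first $j$ selected events. The intervals over which we minimize increase with $j$. Since $h$ is Lipschitz,
\[
\lambda_t=\lambda_t^0\ge\lambda^1_t\ge\dots\ge\lambda_t^i\ge0,\qquad \lambda_t^{j-1}-\lambda_t^j\le w(t-t_j),\qquad w:=2\alpha B|\phi| .
\]

Take the following independent objects:
\begin{itemize}
\item a Poisson measure $N^0$ on $\{(t,\theta):t>0,\ \theta>0\}$;
\item Poisson measures $N^1,\dots,N^{2m}$ on $\{(v,\theta):v>0,\ 0<\theta\le w(v)\}$;
\item variables $U_1,\dots,U_{2m}$ with law $\nu$.
\end{itemize}
Each Poisson measure has Lebesgue intensity times the labelled mark measure $\vartheta^*$. We build the events one after the other, by three rules.
\begin{itemize}
\item An atom $(t,\theta)$ of $N^0$ gives an event at time $t$ if $\theta\le\lambda_t^i$.
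\item An atom $(v,\theta)$ of $N^j$ gives an event at time $t=t_j+v$ if $\theta\le\lambda_t^{j-1}-\lambda_t^j$.
\item An event keeps the label and mark of its atom, except that the $j$-th selected event receives the mark $U_j$.
\end{itemize}
Consider the filtration that reveals $N^0$ progressively, reveals $U_j$ at time $t_j$, and reveals $N^j$ progressively from time $t_j$ on. The rates above add up to $\lambda_t$, so the labelled marked point process has compensator $\lambda_t\,dt\otimes\vartheta^*$. This compensator is a function of the past of the point process, and so it determines the law \cite{jacod}. We have therefore constructed a process with law $\PP_\eta$.

\paragraph{Step 4: Marks that are never read.}
Each $N^j$, $j\ge1$, is finite. Let $R_j$ be the largest $v$ among its atoms, with $R_j:=0$ if it is empty. The $R_j$ are i.i.d., and
\[
p_1:=\PP(R_1=0)=e^{-2\|w\|_1}>0,\qquad \EE R_1^5\le2\int_0^\infty v^5w(v)\,dv<\infty .
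\]
The decision on an atom of $N^0$ uses none of the $U_k$. The decision on an atom of $N^j$ uses only those $U_k$ with $k\ge j$ and $t_k<t_j+R_j$. Since selected events are at least $K$ apart, these indices satisfy $j\le k\le j+R_j/K$.

Call an index $k$ \emph{free} if it lies in none of the intervals $[j,j+R_j/K]$ with $R_j>0$. The set of free indices depends only on $N^1,\dots,N^{2m}$. Let $\mathcal A$ be the $\sigma$-field generated by all the Poisson measures and by the $U_k$ with $k$ not free. By induction on the events, all event times and labels are $\mathcal A$-measurable, and so are all marks except the free $U_k$.

In case (C), we also put the first coordinates of all the $U_k$ into $\mathcal A$. This makes $\Lambda$ measurable. In every case, given $\mathcal A$, the second coordinates of the free $U_k$ are i.i.d.\ with law $\nu_g$; in case (C) this uses that $\nu$ is a product.

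Each of the sets $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$ contains at least
\[
\#\{k\text{ in the set}:R_k=0\}-\frac1K\sum_{j=1}^{2m}R_j
\]
free indices. Choose $K\ge1$ with $\EE R_1/K\le p_1/8$. The mean of the last expression is then at least $3p_1m/4$. By the Fuk--Nagaev inequality \cite{fn}, a sum of $m$ i.i.d.\ variables with a fifth moment deviates from its mean by more than a fixed multiple of $m$ with probability $O(m^{-4})$. So both sets contain at least $p_1m/2$ free indices, outside an event of probability $O(\ell^{-4})$.

The event on which this holds together with \eqref{eq:selected} belongs to $\mathcal A$. On this event, each of $Y_1$ and $Y_2$ is an $\mathcal A$-measurable variable plus the sum of at least $p_1m/2$ free claims, and the two sums use different claims. We let $\rho'$ be the contribution of the complementary event to the law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constants}]
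In case (C) the increments are centred, so in all cases the covariance that defines $k_*$ is a mixed cumulant of order $d+1$. Lemma \ref{lem:stat} then gives everything except $k_2>0$. By Lemma \ref{lem:hidden}, $\Var Y_1\ge c\ell$ under $\PP_0$ for large $\ell$. By Lemmas \ref{lem:local}(c) and \ref{lem:stat}, this variance is $k_2\ell+O(1)$.
\end{proof}

\subsection{A chain rule, and non-degeneracy of the constants}\label{subsec:last}

The following is a discrete-time form of an inequality of Kabanov, Liptser and Shiryaev \cite{kls}. We include a short proof.

\begin{lemma}\label{lem:chain}
Let $P$ and $P'$ be laws on $\RR^n$, with successive conditional kernels $P_i$ and $P'_i$. Put $\kappa:=\sum_{i=1}^n\EE_P\,d_H(P_i,P_i')^2$. Then $\tv(P,P')\le9\sqrt\kappa$.
\end{lemma}

\begin{proof}
We may assume that $\kappa\le1$. Let $1+\xi_i$ be the square root of the density of the absolutely continuous part of $P'_i$ with respect to $P_i$, evaluated at the $i$-th coordinate. Put $\kappa_i:=d_H(P_i,P_i')^2$. Under $P$ and given the earlier coordinates, $\xi_i$ has mean $-\kappa_i/2$ and second moment at most $\kappa_i$. Hence $\EE_P|\sum\xi_i|\le\sqrt\kappa+\kappa/2$ and $P(\min_i\xi_i<-1/2)\le4\kappa$.

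Let $\Pi:=\prod(1+\xi_i)^2$. Since $\Pi\,dP\le dP'$, we have $\tv(P,P')\le\EE_P(1-\Pi)_+$. On $\{\min_i\xi_i\ge-1/2\}$, the inequality $\ln(1+x)\ge x-x^2$ gives $(1-\Pi)_+\le2|\sum\xi_i|+2\sum\xi_i^2$. Altogether, $\tv(P,P')\le2\sqrt\kappa+7\kappa\le9\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nondeg}]
We work with the stationary process and drop the superscript. Put $\bar g:=\EE g(X)>0$ and $M:=L-\bar g\Lambda$. The intensity is the increasing limit of its Picard iterates, so it is a non-decreasing functional of $N$. Let $\nabla_{(s,\theta,x)}$ denote the change caused by adding an atom at $(s,\theta,x)$. If $\theta\le\lambda_s$, then $\nabla_{(s,\theta,x)}\lambda_r>0$ whenever $r>s$ and $b(x)\phi(r-s)>0$.

For bounded intervals $J,J'$, the Mecke formula \cite[Theorem 4.1]{lp} gives
\begin{equation}\label{eq:mecke}
\EE[M(J)\Lambda(J')]=\EE\int_{J\times\RR_+\times\RR}g(x)\one_{\{\theta\le\lambda_s\}}\nabla_{(s,\theta,x)}\Lambda(J')\,ds\,d\theta\,\vartheta(dx)\ge0 .
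\end{equation}
For $J=(-t,0]$ and $J'=(0,t]$, call this quantity $c(t)$. It is non-decreasing in $t$. It is positive for large $t$, because $\EE[b(X)g(X)]>0$ and $\|\phi\|_1>0$.

In cases (A) and (B),
\[
\Cov(L(J),L(J'))=\bar g\,c(t)+\bar g^2\Cov(\Lambda(J),\Lambda(J')).
\]
The last covariance is non-negative, since non-decreasing square integrable functionals of a Poisson measure are positively correlated \cite[Theorem 20.4]{lp}. In case (C), $\Cov(M(J),M(J')^2)=\EE[g(X)^2]\,c(t)$. So $k_*>0$ in all cases.

In case (C), It\^o's formula and \eqref{eq:mecke} give
\[
\EE[M(J')^3]=\EE[g(X)^3]\,\sigma^2t+3\,\EE[g(X)^2]\,\EE[M(J')\Lambda(J')]\ge\EE[g(X)^3]\,\sigma^2t ,
\]
so $k_3>0$. Finally, let $h(x)=x_+$ in case (A) or (B). Then $L(J')$ is a Poisson sum of non-negative cluster contributions, with immigrants arriving at rate $\mu>0$ \cite{ho,kz}. Its third cumulant is the expected sum of the cubes of these contributions. Keeping only the claims of the immigrants in $J'$ shows that it is at least $\mu t\,\EE[g(X)^3]$, so $k_3>0$.
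\end{proof}

\end{document}
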